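# ON THE EXISTENCE OF COUNTABLY PIECEWISE SMOOTH OPTIMAL CONTROLS FOR GENERIC AFFINE SYSTEMS WITH SEMIALGEBRAIC CONTROL SETS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the dynamics and running cost be smooth, and affine in a control which ranges over a compact semialgebraic set $M$, convex or not. For generic time-dependent data, every normal extremal control is shown to be smooth outside a countable closed set. The same holds for all extremal controls of the minimum time problem for generic autonomous systems with pointwise independent vector fields. For time-dependent data with a free end point and the usual growth condition, optimal controls with values in $M$ exist generically if and only if the linear functionals exposing a face of $\operatorname{conv}M$ not contained in $M$ form a set of codimension at least two.

## 1. Introduction

We study the system

$$\dot x=f(t,x,u)=f_0(t,x)+\sum_{i=1}^m u_if_i(t,x),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

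and the cost

$$I(u)=\int_0^T\ell(t,x,u)\,dt,\qquad \ell=\ell_0(t,x)+\sum_{i=1}^m u_i\ell_i(t,x). \tag{2}$$

The *data* $f_i,\ell_i$ are smooth, meaning $C^\infty$. Controls are measurable, with values in a fixed non-empty compact semialgebraic set $M\subset\mathbb R^m$. *Relaxed* controls have values in $K=\operatorname{conv}M$. Data polynomial in the control, of a fixed degree, are included by replacing the control set by its image under the monomials. Arbitrary smooth data on a finite control set are included by taking for $M$ the vertices of a simplex. For questions of existence we assume that, for some $C$,

$$x\cdot f(t,x,u)\le C(1+|x|^2)\qquad(0\le t\le T,\ x\in\mathbb R^n,\ u\in M). \tag{3}$$

For $\sigma\in\mathbb R^m$ put

$$s(\sigma)=\max_{u\in K}u\cdot\sigma,\qquad F(\sigma)=\{u\in K:u\cdot\sigma=s(\sigma)\},\qquad \mathcal N=\{\sigma:F(\sigma)\not\subset M\}.$$

Write $\lambda=(t,x,p)$, $h_i=p\cdot f_i-\ell_i$ and $\sigma(\lambda)=(h_1,\dots,h_m)$. An *extremal* is a locally Lipschitz curve $\lambda(t)$, with a relaxed control $u$, such that almost everywhere

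$$\dot x=\partial_p(h_0+u\cdot\sigma),\qquad \dot p=-\partial_x(h_0+u\cdot\sigma),\qquad u\in F(\sigma(\lambda)). \tag{4}$$

We treat two classes of data, each with the Whitney $C^\infty$ topology.

**Case A.** The $f_i,\ell_i$ are arbitrary smooth functions of $(t,x)$. Then (4) describes the normal extremals. By the maximum principle, every optimal relaxed control of (1), (2) belongs to one, with $p(T)=0$.

**Case B.** The $f_0,\dots,f_m$ are pointwise linearly independent autonomous vector fields on an $n$-manifold, $\ell=0$, and $p\ne0$. Then (4) includes all extremals of the minimum time problem, normal or abnormal.

Let $\Sigma(u)$ be the closed set of times having no neighbourhood on which $u$ agrees almost everywhere with a smooth function. The $j$th derived set of a set $\Sigma$ is written $\Sigma^{(j)}$. If it is empty, $\Sigma$ is a union of $j$ discrete sets, and so is countable.

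Noussair [1] wanted both a piecewise continuous optimal control, without convexity, and usable necessary conditions. He obtained existence by adding to (2) a price on the jumps and on the slope of the control. We ask how much is true when no price is added.

For smooth data any measurable control can be optimal [2], so some genericity is needed. Even then one cannot expect finitely many discontinuities on all extremals, since Kupka [3] showed that accumulating switchings survive perturbation of the system. The natural aim is countability; see also [4].

Boarotto and Sigalotti [5] proved generic countability for the single-input minimum time problem. Boarotto, Chitour and Sigalotti [6] proved it in Case B when $M$ is a Euclidean ball of even dimension, and left the odd dimensions above one as an open problem. We know of no such theorem for the square, for other polytopes, or for general non-convex sets.

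We prove the following for every compact semialgebraic $M$.

1. For generic data, every extremal control satisfies $\Sigma(u)^{(2n+1)}=\emptyset$ in Case A, and $\Sigma(u)^{(2n)}=\emptyset$ in Case B (Theorem 5). This includes the odd-dimensional problem of [6], with a bound that does not depend on $M$.
2. In Case A, under (3), problem (1), (2) generically has an optimal control with values in $M$ if and only if $\dim\mathcal N\le m-2$ (Theorem 6). The classical convexity hypothesis is $\mathcal N=\emptyset$.

Several ingredients have precedents. Averaging the control between accumulating times comes from [5], [6]. Our regular points adapt the singular extremals of minimal order in [7], [8], and Goh's condition was used in [8] to exclude singular minimizers. For the ball, the even case of Lemma 2 is in [9]. Verdier's condition was applied to subgradients in [10]. The main new steps are the odd case of Lemma 2, and Lemma 3, which replaces the explicit bracket relations of [5], [6] by a count along smooth arcs.

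## 2. Main results

Standard facts on semialgebraic dimension, smooth cell decomposition and selection are used without comment [11]. The Poisson bracket is $\{\varphi,\psi\}=\varphi_p\cdot\psi_x-\varphi_x\cdot\psi_p$. In Case B we work in a chart.

**LEMMA 1.** *There is a finite partition of $\mathbb R^m$ into semialgebraic sets, called cells, with the following properties. Let $X$ be a cell of codimension $k$. After permuting coordinates, write $\sigma=(\bar\sigma,\tilde\sigma)$ and $u=(\bar u,\tilde u)$ in $\mathbb R^{m-k}\times\mathbb R^k$. Then:*

*(a) $X$ is a graph $\tilde\sigma=\chi(\bar\sigma)$ over an open set, and $\chi$ and $S(\bar\sigma)=s(\bar\sigma,\chi(\bar\sigma))$ are smooth.*

*(b) $F|_X$ is continuous in the Hausdorff metric, and $X$ is contained in $\mathcal N$ or disjoint from it.*

*(c) Put $\phi(\sigma)=\tilde\sigma-\chi(\bar\sigma)$ and $U(\sigma,w)=\nabla S+\sum_{j=1}^k w_j\nabla\phi_j$, with gradients in $\sigma$. In a neighbourhood in $\mathbb R^m$ of each point of $X$,*

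$$|u-U(\sigma,\tilde u)|\le C|\phi(\sigma)|\qquad\text{for all }u\in F(\sigma). \tag{5}$$

PROOF. By descending induction on dimension, it suffices to cover a given semialgebraic set by disjoint such cells, apart from a subset of smaller dimension. Cell decomposition gives (a) and the second part of (b).

The map $F|_X$ is upper semicontinuous with compact values, so its points of continuity are dense [12]. They form a semialgebraic set, so (b) holds after a subset of smaller dimension is removed.

For (c), take a Verdier stratification of the graph of $s$, compatible with the graph of $s|_X$ [13], [14]. This is a finite semialgebraic stratification with the following property. Near any point of a stratum, a unit vector tangent to that stratum at $P$ is within $C|P-P'|$ of the tangent space at $P'$ of the stratum through $P'$. Discard the strata over $X$ of dimension less than $\dim X$.

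If $u\in F(\sigma)$, the function $\sigma'\mapsto s(\sigma')-u\cdot\sigma'$ is least at $\sigma$. Hence $(u,-1)$ is normal to the stratum through $P'=(\sigma,s(\sigma))$. The first $m-k$ components of $u-U(\sigma,\tilde u)$ are the products of $(u,-1)$ with the partial derivatives of $P=(\bar\sigma,\chi(\bar\sigma),S(\bar\sigma))$, and the other components vanish. Since $s$ is Lipschitz, $|P-P'|\le C|\phi(\sigma)|$. This proves Lemma 1.

For $\sigma\in X$ let $\tilde F(\sigma)=\{\tilde u:u\in F(\sigma)\}\subset\mathbb R^k$. By (5), $F(\sigma)=U(\sigma,\tilde F(\sigma))$. We say that $\lambda$ lies *over* $X$ if $\sigma(\lambda)\in X$. Near such a point define

$$y=\phi(\sigma(\lambda)),\quad g=h_0+S(\bar\sigma(\lambda)),\quad D\psi=\psi_t+\{g,\psi\},\quad a=Dy,\quad B_{ij}=\{y_j,y_i\}.$$

Along an extremal put $w=\tilde u$. Then (5) and the chain rule give, for each smooth $\psi$,

$$\dot\psi=D\psi+\sum_jw_j\{y_j,\psi\}+O(|y|);\qquad\text{in particular}\quad \dot y=a+Bw+O(|y|). \tag{6}$$

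The matrix $B$ is skew. If it has corank one at a point, then $k$ is odd and the corank is one nearby. Let $e$ be the normalized vector of signed Pfaffians of the principal submatrices of order $k-1$, with $e=1$ when $k=1$. It is smooth and spans $\ker B$. Put

$$\pi=e\cdot a,\qquad \beta_j=\{y_j,\pi\},\qquad b=\beta\cdot e.$$

DEFINITION. A point over $X$ is *regular* in each of the following cases:

- $k=0$;
- $B$ is invertible, and $a+Bw=0$ for some $w$ interior to $\tilde F(\sigma)$ in $\mathbb R^k$;
- $B$ has corank one, $b\ne0$, and $a+Bw=0$ and $D\pi+\beta\cdot w=0$ for some $w$ interior to $\tilde F(\sigma)$ in $\mathbb R^k$.

The next lemma says that an extremal cannot leave the regular points over a cell and quickly return.

**LEMMA 2.** *Let an extremal be at a regular point over $X$ at time $t_0$. There is $\delta>0$ with the following property. If $t_1<t_2$ are within $\delta$ of $t_0$, and $\lambda(t_1),\lambda(t_2)$ are regular points over $X$, then so is $\lambda(t)$ for all $t\in[t_1,t_2]$, and $u$ is smooth on this interval.*

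PROOF. If $k=0$, then $X$ is open and $u=\nabla s(\sigma(\lambda))$, so (4) is a smooth differential equation. Suppose $k\ge1$. We work in a fixed small neighbourhood of $\lambda(t_0)$, and all constants are independent of $\delta$.

For even $k$ put $\hat w=-B^{-1}a$, $e=0$, $\pi=0$ and $\beta=0$. For odd $k$ define $\hat w$ by

$$a+B\hat w=\pi e,\qquad D\pi+\beta\cdot\hat w=0.$$

The first equation determines $\hat w$ up to a multiple of $e$, and the second fixes this multiple because $b\ne0$. In both cases $\hat w$ is a smooth function of $\lambda$.

Let $\sigma^\circ=(\bar\sigma,\chi(\bar\sigma))$. By Lemma 1(b) and convexity, $\tilde F(\sigma^\circ)$ contains a ball of fixed radius about $\hat w$. The regular points over $X$ in our neighbourhood are therefore exactly those with $y=0$ and $\pi=0$. With $z=w-\hat w$, formula (6) gives

$$\dot y=\pi e+Bz+O(|y|),\qquad \dot\pi=\beta\cdot z+O(|y|). \tag{7}$$

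If $y$ and $\pi$ vanish on an interval, (7) forces $z=0$ there. Then $u=U(\sigma,\hat w)$ is a smooth function of $\lambda$, hence of $t$. It remains to show that they vanish on $[t_1,t_2]$.

Put $E=s(\sigma)-S(\bar\sigma)-\hat w\cdot y$. Since $\sigma=\sigma^\circ+(0,y)$, each $v\in F(\sigma^\circ)$ gives $s(\sigma)\ge S+\tilde v\cdot y$. Also $s(\sigma)=u\cdot\sigma\le S+w\cdot y$. Therefore

$$c|y|\le E\le z\cdot y\le C|y|. \tag{8}$$

For almost every $t$, the function $t'\mapsto s(\sigma(t'))-u(t)\cdot\sigma(t')$ is differentiable and least at $t$. Using (5), we get

$$\frac d{dt}s(\sigma)=u\cdot\dot\sigma=\dot S+w\cdot\dot y+O(|y|).$$

As $B$ is skew, it follows that

$$\dot E=z\cdot\dot y+O(|y|)=\pi\,e\cdot z+O(|y|). \tag{9}$$

For even $k$, (8), (9) and Gronwall's inequality give $y=0$.

For odd $k$, write $\beta=be+B^{\mathsf T}\gamma$ with $\gamma$ smooth and orthogonal to $e$. Put

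$$q=\pi-\gamma\cdot y,\qquad Q=E-\frac{q^2}{2b},\qquad \eta=e\cdot y.$$

From (7) and (9),

$$\dot q=b\,e\cdot z+O(|y|),\qquad \dot Q=O(|y|+q^2),\qquad \dot\eta=q+O(|y|). \tag{10}$$

Let $\mu$ and $\nu$ be the maxima of $|q|$ and of $|y|+q^2$ on $[t_1,t_2]$. Since $Q(t_1)=0$, we have $|Q|\le C\delta\nu$, and (8) gives $|y|\le C(q^2+\delta\nu)$. For small $\delta$ this implies $\nu\le C\mu^2$, and hence

$$|y|\le C(q^2+\delta\mu^2). \tag{11}$$

Suppose $\mu>0$. As $q(t_1)=q(t_2)=0$, the set $\{|q|>\sqrt\delta\,\mu\}$ has a component $(t_3,t_4)\subset(t_1,t_2)$ in which $|q|$ attains $\mu$. On this component $q$ has one sign, $|y|\le Cq^2$ and $|q|\le C\delta$. Since $q$ is Lipschitz, (10) gives for small $\delta$

$$|\eta(t_4)-\eta(t_3)|\ge\tfrac12\int_{t_3}^{t_4}|q|\,dt\ge c\mu^2.$$

But (11) gives $|\eta|\le C\delta\mu^2$ at $t_3$ and at $t_4$. This is impossible for small $\delta$. Thus $\mu=0$, and $y$ and $\pi$ vanish by (11). This proves Lemma 2.

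We now pass to jets. Let $\Theta^N$ be the vector space of polynomial data of degree at most $N$. These are polynomials in $(t,x)$ in Case A, and polynomials in $x$ with $\ell=0$ in Case B. Put $J^N=\Theta^N\times\mathbb R^n$. In Case B retain only the open subset on which $p\ne0$ and the $f_i(0)$ are independent.

Given data, let $j^N(\lambda)\in J^N$ consist of their Taylor polynomial at $(t,x)$, translated to the origin, together with $p$. Along a solution of the differential equations in (4),

$$\frac d{dt}j^N(\lambda)=\Delta(j^{N+1}(\lambda),u), \tag{12}$$

where $\Delta$ is a polynomial map, affine in $u$ and independent of the data. The quantities $\sigma,y,a,B,\pi,D\pi,\beta,b$ are smooth semialgebraic functions of $j^2(\lambda)$ wherever they are defined. Regularity is thus a semialgebraic property of jets of order at least two. Also $\sigma:J^N\to\mathbb R^m$ is a submersion.

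**LEMMA 3.** *Let $N\ge2$. Let $W\subset J^N$ be a semialgebraic smooth submanifold of codimension $d\le2n+1$, lying over one cell $X$ and containing no regular jet. Let $W^*$ consist of those $j\in J^{N+1}$ which project into $W$ and for which $\Delta(j,u)$ is tangent to $W$ for some $u\in F(\sigma(j))$. Then $W^*$ has codimension at least $d+1$.*

PROOF. Suppose not. The semialgebraic set $W^*$ then contains a non-empty open subset $\mathcal O$ of the preimage of $W$. After shrinking $\mathcal O$, we can select the control as $U(\sigma(j),w(j))$, with $w:\mathcal O\to\mathbb R^k$ smooth and semialgebraic. We shall shrink $\mathcal O$ several more times and find a regular jet in it. Note that $k\ge1$.

*Step 1. Smooth arcs.* Extend $w$ smoothly to a neighbourhood in $J^{N+1}$ of a point $j_0\in\mathcal O$. Take any data with $j^{N+1}(\lambda_0)=j_0$, and solve the differential equations in (4) from $\lambda_0$ with the feedback $u=U(\sigma,w(j^{N+1}(\lambda)))$.

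Let $\psi$ be a submersion defining $W$ locally. The function $d\psi\,\Delta(j,U(\sigma(j),w(j)))$ vanishes on $\mathcal O$, so it is $O(|\psi|)$. By (12) and Gronwall's inequality, the jets of the solution remain in $\mathcal O$ for a short time. Call this solution the *arc* of the data. On it $y=0$, so

$$a+Bw=0\quad\text{on }\mathcal O. \tag{13}$$

It follows that $k\le2n$. In Case B this is clear, since $k\le m<n$. In Case A we have $k\le d\le2n+1$. If $k=2n+1$, then $\mathcal O$ is open among all jets over $X$, and $B$ is singular. Varying the derivatives $\partial_t\ell_i$ moves $a$ arbitrarily without changing $\sigma$ or $B$, which contradicts (13).

*Step 2. A counting argument.* Fix any $j_0\in\mathcal O$. Take its polynomial as data, with $\lambda_0$ above the origin. Let $\lambda(t)$ be the arc and $w(t)$ the value of $w$ along it.

In Case A put $\tau=t$ and $\rho=1$. In Case B we have $\dot x\ne0$ and $p\ne0$, so there are smooth functions $\tau(x)$ and $\rho=p\cdot\zeta(x)$ with $\tau=t$ and $\rho=1$ along the arc near $t=0$.

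Changing $h_0$ and the last $k$ of the $h_i$ changes $g$ and $y$ by the same amounts, and leaves $\bar\sigma$ unchanged. Such a change comes from a change of data if it is affine in $p$ in Case A, or linear in $p$ and independent of $t$ in Case B. Call a change $(g^*,y^*)$ of this kind *neutral* if, for each small $t$,

- $y^*(\lambda(t))=0$, and
- $g^*+w(t)\cdot y^*$ vanishes at $\lambda(t)$ together with its gradient in $(x,p)$.

Fix a neutral change. For polynomials $\theta:\mathbb R\to\mathbb R^k$ and $\kappa:\mathbb R\to\mathbb R$ divisible by $t^{N+2}$, put

$$y_\varepsilon=y+\varepsilon[\rho\,\theta(\tau)+\kappa(\tau)y^*],\qquad g_\varepsilon=g+\varepsilon[-\rho\,w(\tau)\cdot\theta(\tau)+\kappa(\tau)g^*]. \tag{14}$$

The jet at $\lambda_0$ is still $j_0$. The new data therefore have arcs $\lambda_\varepsilon(t)$, with values $w_\varepsilon(t)$, smooth in $(\varepsilon,t)$. Let a prime denote the derivative in $\varepsilon$ at zero. Then $w'$ depends linearly on $(\theta,\kappa)$.

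Differentiating $y_\varepsilon(\lambda_\varepsilon)=0$ gives $|\theta(t)|\le C|\lambda'(t)|$. The arc solves Hamilton's equations for $g_\varepsilon+w_\varepsilon(t)\cdot y_\varepsilon$. The contribution of (14) to the linearized equations is the Hamiltonian vector field of

$$\rho\,(w(t)-w(\tau))\cdot\theta(\tau)+\kappa(\tau)\,(g^*+w(t)\cdot y^*),$$

which is $O(|\theta(t)|)$ at $\lambda(t)$. Thus

$$|\theta|\le C|\lambda'|,\qquad |d\lambda'/dt|\le C(|\lambda'|+|w'|),\qquad \lambda'(0)=0. \tag{15}$$

We deduce that the following situation is impossible.

> $(*)$ A smooth function $\Psi$ of the 2-jet vanishes on $\mathcal O$ near $j_0$. For some neutral change and every $\kappa$, the change $\kappa(\tau)(g^*,y^*)$ alters $\Psi$ at the fixed point $\lambda(t)$, to first order, by $\kappa(t)r(t)$, where $r$ is continuous and $r(0)\ne0$.

Indeed, suppose $w'=O(t^L)$. By (15), $\lambda'$ and $\theta$ are $O(t^{L+1})$. Since $\Psi$ vanishes along all the perturbed arcs,

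$$|\kappa r|\le C(|\lambda'|+|\theta|+|\dot\theta|+|\ddot\theta|),$$

so $\kappa=O(t^{L-1})$. Hence the linear map sending $(\theta,\kappa)$ to the Taylor polynomial of $w'$ of degree $L-1$ is injective on pairs of degree at most $L-2$. This gives $(k+1)(L-N-3)\le kL$, which is false for large $L$.

*Step 3. We may assume that $w$ is interior to $\tilde F(\sigma)$.* Otherwise, after shrinking $\mathcal O$, it is nowhere interior. Shrink further so that $(\bar\sigma,w)$ maps $\mathcal O$ onto a submanifold $G$ on which $\bar\sigma$ has constant rank.

The fibres of $\bar\sigma|_G$ have dimension less than $k$. So one of the coordinate directions of $w$, say the last, is not tangent to $G$ at a given point. Near that point, $w_k$ is a smooth function of $\bar\sigma,w_1,\dots,w_{k-1}$ on $G$.

Apply Step 2 there with $\kappa=0$. In (15) we may replace $w'$ by its first $k-1$ components. If these are $O(t^L)$, then $\theta=O(t^{L+1})$. Counting polynomials $\theta$ of degree at most $L$ gives $k(L-N-1)\le(k-1)L$, again false for large $L$.

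*Step 4. We may assume that $B$ has corank at most one. For odd $k$ we may also assume that $v=\sum e_j\partial_py_j$ is non-zero in Case A, and independent of $\dot x$ in Case B.*

In Case A let $Y\in(\mathbb R^{2n})^k$ be the list of gradients of the $y_j$ in $(x,p)$. Suppose $Y(\mathcal O)$ has empty interior. After shrinking $\mathcal O$, it lies in a hypersurface $\psi=0$ with $d\psi\ne0$. For constant vectors $\xi_j,\xi_j^*$, the change

$$y_j^*=\xi_j\cdot(x-x(t))+\xi_j^*\cdot(p-p(t)),\qquad g^*=-w(t)\cdot y^*$$

is neutral and moves $Y$ in any prescribed direction. This produces $(*)$ with $\Psi=\psi(Y)$. So $Y(\mathcal O)$ has interior.

The desired properties define a Zariski open set of lists $Y$. It is non-empty because $k\le2n$: take the gradients of $x_1,p_1,\dots,x_l,p_l$, and add that of $p_{l+1}$ if $k=2l+1$. It therefore meets $Y(\mathcal O)$, and we shrink $\mathcal O$ accordingly.

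In Case B the vectors $v_j=\partial_py_j$ and $\dot x$ are linearly independent, so only the rank of $B$ is in question. Let $\alpha_j(x)$ vanish on the curve $x(t)$. The change $y_j^*=\rho\alpha_j$, $g^*=-w(\tau)\cdot y^*$ is neutral. On the arc it alters $\{y_i,y_j\}$, to first order, by

$$d\alpha_j(v_i)-d\alpha_i(v_j).$$

At $t=0$ this can be any skew matrix. As before, $(*)$ shows that $B(\mathcal O)$ has interior among skew matrices, and so contains one of corank at most one.

*Step 5. Conclusion.* If $k$ is even, (13) and Steps 3 and 4 show that the jets of $\mathcal O$ are regular, a contradiction.

If $k$ is odd, (13) gives $\pi=0$ along every arc, and hence $D\pi+\beta\cdot w=0$ on $\mathcal O$. Since no jet of $\mathcal O$ is regular, $b=0$ on $\mathcal O$.

By Step 4 there is a function $\alpha$, of $(t,x)$ in Case A and of $x$ in Case B, which vanishes on the arc and has $\alpha_x\cdot v\ne0$ at $t=0$. The change $y^*=0$, $g^*=\frac12\rho\alpha^2$ is neutral. Adding $\kappa(\tau)g^*$ to $g$ leaves $B$ and $e$ unchanged. It adds to $\pi$ the function

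$$-\kappa(\tau)\rho\,\alpha\,(\alpha_x\cdot v)+\alpha^2\cdot(\text{a smooth function}).$$

On the arc it therefore adds $-\kappa(t)(\alpha_x\cdot v)^2$ to $b$. This is $(*)$ with $\Psi=b$, and the contradiction proves Lemma 3.

DEFINITION. A time is *ordinary* for an extremal if, throughout a neighbourhood of it, $\lambda(t)$ is regular and lies over one cell. Let $\Sigma$ be the closed set of the remaining times. By Lemma 2, $\Sigma(u)\subset\Sigma$.

**LEMMA 4.** *For $0\le i\le2n+1$ there is a semialgebraic set $W_i\subset J^{i+2}$, of codimension at least $i+1$, such that for all data and all extremals*

$$t\in\Sigma^{(i)}\quad\Longrightarrow\quad j^{i+2}(\lambda(t))\in W_i. \tag{16}$$

PROOF. Let $W_0$ consist of the jets over cells of positive codimension. Suppose $W_i$ is given, with $i\le2n$. Partition it into finitely many semialgebraic smooth submanifolds, each lying over one cell and consisting either wholly of regular jets or wholly of non-regular ones.

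Let $V_1,\dots,V_l$ be the pieces of codimension $i+1$. Let $Z$ be the union of the sets $\overline V_r\setminus V_r$ and the closures of the other pieces. Then $Z$ has codimension at least $i+2$, and $W_i$ coincides with $V_r$ near each point of $V_r\setminus Z$.

Define $W_{i+1}$ as the union of the preimage of $Z$ and the sets $V_r^*$ of the non-regular pieces. By Lemma 3 it has codimension at least $i+2$.

Let $t\in\Sigma^{(i+1)}$. We may suppose that its $(i+2)$-jet lies in some $V_r\setminus Z$. Choose a strictly monotone sequence $t_\nu\to t$ in $\Sigma^{(i)}$. For large $\nu$ the jets at $t_\nu$ lie in $V_r$.

If $V_r$ were regular, Lemma 2 would make every time strictly between $t$ and $t_\nu$ ordinary. This is impossible, because $t_{\nu+1}\in\Sigma$. So $V_r$ is non-regular.

Along a subsequence, the means of $u$ between $t$ and $t_\nu$ converge to some $u^*$. Since $F$ is upper semicontinuous with compact convex values, $u^*\in F(\sigma(\lambda(t)))$. By (12), the corresponding difference quotients of $j^{i+2}(\lambda)$ converge to $\Delta(j^{i+3}(\lambda(t)),u^*)$. This vector is therefore tangent to $V_r$, so $j^{i+3}(\lambda(t))\in V_r^*$. This proves Lemma 4.

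**THEOREM 5** (*Regularity of extremal controls*). *Let $M$ be compact and semialgebraic.*

*(A) In Case A there is a residual set $\mathcal G$ of data for which every extremal (4) satisfies $\Sigma^{(2n+1)}=\emptyset$, and hence $\Sigma(u)^{(2n+1)}=\emptyset$. Any data are brought into $\mathcal G$ by adding Lebesgue almost any element of $\Theta^{2n+3}$. For extremals in a given compact set of points $(t,x,p)$, the conclusion holds on an open dense set of data.*

*(B) In Case B there is an open dense set of data for which every extremal control satisfies $\Sigma(u)^{(2n)}=\emptyset$.*

PROOF. In Case A put $N=2n+3$ and $W=\overline{W}_{2n+1}$. Let $\mathcal G$ be the set of data with $j^N(\lambda)\notin W$ for all $\lambda$. For these data Lemma 4 gives the conclusion.

Fix any data. For each $(t,x)$ and each $(P,p)\in W$, exactly one element of $\Theta^N$ can be added to the data to make their Taylor polynomial at $(t,x)$ equal to $P$. This element depends smoothly on $(t,x,P)$. The additions that fail to bring the data into $\mathcal G$ thus form a smooth image of $\mathbb R^{n+1}\times W$. That set is a finite union of manifolds of dimension at most

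$$(n+1)+(\dim\Theta^N+n)-(2n+2)=\dim\Theta^N-1.$$

Its image therefore has measure zero.

Avoiding $W$ on a compact set of points $\lambda$ is an open condition. It is also dense, as one sees by multiplying a small good polynomial by a cut-off function. Exhaustion by compact sets shows that $\mathcal G$ is residual.

In Case B put $N=2n+2$ and $W=\overline{W}_{2n}$. The variable $t$ is absent, and the same count applies. Take a locally finite cover of the manifold by compact subsets of charts. On each of them require $j^N(x,p)\notin W$ for $|p|=1$. Each requirement is open and dense. Their intersection is open by local finiteness, and dense by the Baire property.

Given an extremal and a time $t$, multiply $p$ by a positive constant so that $|p(t)|=1$ in one of these charts. The control is unchanged, and Lemma 4 gives $t\notin\Sigma(u)^{(2n)}$. This proves Theorem 5.

For existence we use two classical facts. First, under (3), the cost (2) attains its minimum over relaxed controls, and this minimum equals its infimum over controls with values in $M$ [15]. The second is Goh's condition [16]. Suppose that a smooth control, interior to the control set, is optimal for a smooth control-affine problem with free right end and smooth terminal cost. Then the Poisson brackets of the switching functions vanish along its extremal.

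**THEOREM 6** (*Existence of an optimal control*). *Let $M$ be compact and semialgebraic, let $T>0$, and consider data of Case A satisfying (3).*

*(i) For data in $\mathcal G$ and any $x_0$, every optimal relaxed control of (1), (2) is smooth outside a countable closed set. At almost every time it is a convex combination of at most two points of $M$.*

*(ii) If $\dim\mathcal N\le m-2$, then for data in $\mathcal G$ and any $x_0$ there is an optimal control with values in $M$. Every such control satisfies $\Sigma(u)^{(2n+1)}=\emptyset$.*

*(iii) If $\dim\mathcal N\ge m-1$, then for every $n\ge1$ and every $x_0$ there is a non-empty open set of data for which no optimal control with values in $M$ exists.*

PROOF. Let $u$ be an optimal relaxed control for data in $\mathcal G$. By Theorem 5, all times outside a countable closed set are ordinary. Take a compact interval on which the extremal is regular over one cell, of codimension $k$.

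Write $\sigma(t)=\sigma(\lambda(t))$. For all uniformly small measurable $z$ supported in this interval, the control

$$u(t)+\sum_jz_j(t)\nabla\phi_j(\sigma(t))$$

has values in $K$. Keep the control fixed outside the interval. The cost incurred afterwards is then a smooth function of the state at its right end. Thus $z=0$ is an interior optimal control of a problem to which Goh's condition applies.

The switching functions of that problem are $\nabla\phi_j(\sigma(t))\cdot\sigma(t,x,p)$. At $\lambda(t)$ they have the same gradients in $(x,p)$ as the $y_j$. Hence $B=0$. A regular point has corank at most one, so $k\le1$.

Consequently $F(\sigma(t))$ is a point or a segment. Its extreme points are extreme in $K$, and so belong to $M$. This proves (i).

If $\dim\mathcal N\le m-2$, then by Lemma 1(b) the cells of codimension at most one are disjoint from $\mathcal N$. Hence $u(t)\in M$ almost everywhere. Every control optimal among those with values in $M$ is then an optimal relaxed control, and (ii) follows.

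For (iii), note that on an open cell $F(\sigma)$ is a single extreme point of $K$. So $\mathcal N$ contains a cell $X$ of codimension exactly one. Order the coordinates so that $\tilde u=u_m$. Choose $\sigma^0\in X$ and $u^0\in F(\sigma^0)\setminus M$. Then $u^0$ is interior to the segment $F(\sigma^0)$. Translate $x_0$ to the origin, and take

$$f=(u_m-u_m^0,0,\dots,0),\qquad \ell=\tfrac12x_1^2+\sigma^0\cdot(u^0-u). \tag{17}$$

For these data $y=p_1$, $\pi=x_1$, $b=1$ and $\hat w=u_m^0$. All points $(t,0,0)$ are regular. Moreover $\ell\ge\frac12x_1^2$ on $K$, and $I(u^0)=0$.

Now take data close to (17), and any optimal relaxed control for them. Comparison with $u^0$ shows that $\int x_1^2\,dt$ is small. As $x_1$ is uniformly Lipschitz and the other velocities are small, $x$ is uniformly small. The adjoint equation with $p(T)=0$ shows that $p$ is uniformly small too.

Formulae (7) and (8) therefore hold on all of $[0,T]$, with uniform constants, with $b\ge\frac12$, and with $y$ and $\pi$ as small as we please. For $R=y\pi$ they give

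$$\dot R=\pi^2+bzy+O\big(|y|(|y|+|\pi|)\big)\ge\pi^2+c|y|\ge c'|R|^{2/3}. \tag{18}$$

If $R(t)>0$ for some $t\le2T/3$, then $R(T)\ge(c'T/9)^3$. If $R(t)<0$ for some $t\ge T/3$, then $R(0)\le-(c'T/9)^3$. Both are impossible when the data are close enough to (17).

Thus $R=0$ on $[T/3,2T/3]$. By (18), $y=\pi=0$ there, and (7) gives $u=U(\sigma,\hat w)$. This value is close to $u^0$, so it lies outside the closed set $M$. No optimal relaxed control has values in $M$. Since the two infima are equal, (iii) follows. This proves Theorem 6.

*Remark 1.* The condition $\dim\mathcal N\le m-2$ holds for many non-convex sets. Examples are the unit sphere when $m\ge2$, the union of the edges of any convex polytope, and the set of rank-one orthogonal projections in the space of real symmetric matrices. In the last example $\mathcal N$ consists of the matrices whose largest eigenvalue is multiple. The condition fails for every finite set with more than one point. For such sets some modification of the problem, such as that of [1], is needed on an open set of data.

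*Remark 2.* The hypothesis $d\le2n+1$ in Lemma 3 served only to give $k\le2n$. In Case B, and in Case A when $m\le2n$, the sets $W_i$ therefore exist for every $i$. An uncountable closed set has a point in all its derived sets. So in these cases an extremal with uncountable $\Sigma(u)$ imposes conditions of infinite codimension on the jets of the data.

*Remark 3.* We have not treated abnormal extremals of time-dependent systems, autonomous systems with dependent fields, control sets varying in time, or arbitrary smooth dependence on a continuously varying control. Nor do we assert that the set of discontinuities is finite.
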